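# Colliding annuli: a counterexample for the oriented point-cloud scheme and an $h^{1/3}$ error lower bound for Otto's scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two minimizing movement schemes for the planar one-phase Mullins–Sekerka flow at the moment when a hidden boundary forms. The first is the oriented point-cloud scheme of Eto and Isobe, whose convergence they left open. We show that it can converge to a wrong evolution. Our data are two concentric annuli sampled by regular polygons, and the steps are computed in exact arithmetic. We refine so that the particle masses are consistent, the time step is negligible against the visibility scale, and the particle spacing is at most a fixed fraction of that scale. For an open set of radii, the annuli stick together, move as one annulus at the wrong speed, and separate again. The second scheme is that of Otto, which the point-cloud scheme discretizes. For transversally colliding concentric annuli, and for a disk inside a concentric annulus, we prove that its $L^1$ error is $O(h)$ until a time of order $h^{1/3}$ before the collision, and that the error then reaches at least order $h^{1/3}$.

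## 1. Introduction

In this paper, we examine how well the collision of two components can be computed in the one-phase Mullins–Sekerka flow. A set $E\subset\mathbb R^2$ moves by this flow if its boundary has normal velocity $-\partial_n u$, where $u$ is harmonic in $E$ and equals the curvature on $\partial E$. Otto (1998) proposed the time discretization
$$
E^n\in\operatorname*{arg\,min}_{E\subset\mathbb R^2}\Big\{\operatorname{Per}(E)+\frac1{2h}W_2^2(E,E^{n-1})\Big\}. \tag{1.1}
$$
Chambolle and Laux (2021) proved its subsequential convergence to a weak solution, without a rate.

Distinct components do not feel each other in this flow, so they can collide along a whole curve. This curve is then a *hidden boundary*: it carries two pieces of interface with opposite normals, which the perimeter no longer counts. Eto and Isobe (2026) designed a point-cloud version of (1.1) for this situation. They multiply the mass of each particle by its *visibility*, the length of the average normal at a scale $\sigma$, and freeze this factor during each step. Two components are merged when their distance falls below the particle spacing $\ell$. They prove that the resulting perimeter estimator is consistent, test the scheme on a disk inside an annulus, and leave its convergence open.

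The consistency results that we know for related schemes concern smooth evolutions. See Julin and Niinikoski (2022) for volume-preserving mean curvature flow, and Fischer et al. (2024) and the preprint arXiv:2612.22780 for the two-phase Mullins–Sekerka flow. Fusco et al. (2020) show that minimizing movements for forced curvature flow create a neck between tangent disks. We know of no analysis of the point-cloud scheme, and of no error estimate for (1.1) near a collision.

Our main observation is that a frozen visibility acts as a surface tension. Suppose that an outer annulus catches up with an inner one. When the gap enters the range of the kernel, both facing circles lose tension, and both annuli slow down. The outer annulus loses more speed. The gap can therefore stop closing at a width comparable to $\sigma$, where the visibility has an intermediate value $q_*\in(0,1)$. This is a sliding mode in the sense of Filippov (1988), and it survives the limit $\sigma\to0$.

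Our first contribution is to prove this for the fully discrete scheme. We consider two transversally colliding concentric annuli, with $M$ equally spaced particles on each circle, in exact arithmetic. With $\delta$ the bandwidth of the masses, we let
$$
\sigma\to0,\qquad \delta\to0,\qquad M\delta\to\infty,\qquad h/\sigma\to0 .
$$
If also $\ell/\sigma\to0$, the outcome is decided by the sign of
$$
b\log(b/R)-a\log(R/a),
$$
where $a<R<b$ are the radii at the collision (Theorem 4.1). If the sign is negative, the scheme detects the collision on time. If it is positive, the scheme does not merge the annuli as long as the inner hole stays open. For $(a,R,b)=(0.5,1,1.4)$, its limit just after the collision is an annulus that moves about $37\%$ too fast.

A fixed ratio $\ell/\sigma$ does not help. For every $z<1$, there is an open set of radii for which, whenever $\ell\le z\sigma$, the annuli stick and then separate again (Corollary 4.2). The perimeter of the limit then jumps upwards. Thus the convergence question has a negative answer. Our examples do not address contact at isolated points.

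Our second contribution concerns (1.1) itself, where neither visibility nor spatial error is present. For the same data, and for the benchmark of Eto and Isobe, the $L^1$ error is $O(h)$ until $Ch^{1/3}$ before the collision time $T_c$. It reaches at least $ch^{1/3}$ before $T_c$ (Theorem 5.1). Hence (1.1) has no uniform-in-time $L^1$ rate better than $h^{1/3}$, and the width $h^{1/3}$ of the window in which first-order accuracy fails is sharp. We do not prove a matching upper bound on the error inside this window.

Section 2 describes the colliding annuli, and Section 3 reduces the point-cloud scheme to a recursion for four radii. Section 4 identifies the limit of this recursion. Section 5 treats Otto's scheme and is independent of Sections 3 and 4. Appendix A proves the reduction.

*Notation.* We write $A(a,b)=\{a<|x|<b\}$ and identify sets that agree almost everywhere. The Wasserstein distance between $\chi_E\,dx$ and $\chi_F\,dx$ is $W_2(E,F)$, which is infinite if $|E|\ne|F|$. The reduced boundary of $E$ is $\partial^*E$, and its outer normal is $n_E$. Positive constants $c,C$ may change between lines and never depend on the discretization parameters.

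## 2. Concentric annuli and the sticky evolution

On $A(a,b)$, the potential of the flow is $k\log|x|$ plus a constant. The radii therefore satisfy
$$
a\dot a=b\dot b=-k,\qquad k=\frac{1/a+1/b}{\log(b/a)}. \tag{2.1}
$$
Consider now $A(r_1,r_2)\cup A(r_3,r_4)$, with gap $g=r_3-r_2$. If the two facing circles have tension $q\in[0,1]$, the vector $r=(r_1,\dots,r_4)$ has velocity
$$
v(r,q)=-\Big(\frac{k_1}{r_1},\frac{k_1}{r_2},\frac{k_2}{r_3},\frac{k_2}{r_4}\Big),\qquad
k_1=\frac{1/r_1+q/r_2}{\log(r_2/r_1)},\qquad
k_2=\frac{q/r_3+1/r_4}{\log(r_4/r_3)}. \tag{2.2}
$$
The Mullins–Sekerka flow is the case $q=1$. For every $q$, the quantities $A_1=r_2^2-r_1^2$ and $A_2=r_4^2-r_3^2$ are conserved.

**Assumption 2.1 (Transversal collision).** The initial radii satisfy $0<r_1<r_2<r_3<r_4$. The solution of $\dot r=v(r,1)$ exists with $r_1>0$ on $[0,T_c]$, and
$$
g>0\ \text{ on }[0,T_c),\qquad g(T_c)=0,\qquad \dot g(T_c)<0 .
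$$
We set $R_c=r_2(T_c)$.

For $R>\sqrt{A_1}$, define
$$
\alpha(R)=-\tfrac12\log(1-A_1/R^2),\qquad \beta(R)=\tfrac12\log(1+A_2/R^2).
$$
Then $\alpha(r_2)=\log(r_2/r_1)$ and $\beta(r_3)=\log(r_4/r_3)$, and $\dot r=v(r,q)$ reduces to
$$
\dot r_2=-\frac{e^{\alpha(r_2)}+q}{r_2^2\,\alpha(r_2)},\qquad
\dot r_3=-\frac{e^{-\beta(r_3)}+q}{r_3^2\,\beta(r_3)}. \tag{2.3}
$$
In a *contact state* $r_2=r_3=R$, the gap opens with speed $R^{-2}\Delta(R,q)$, where
$$
\Delta(R,q)=\frac{e^\alpha+q}{\alpha}-\frac{e^{-\beta}+q}{\beta}
=\frac{\alpha-\beta}{\alpha\beta}\,\big(q_*(R)-q\big),\qquad
q_*(R)=\frac{\beta e^{\alpha}-\alpha e^{-\beta}}{\alpha-\beta}. \tag{2.4}
$$
The second form requires $\alpha\neq\beta$. We write $q_c=q_*(R_c)$. By the next lemma, $q_c$ is well defined and has the sign of the quantity displayed in the introduction.

**Lemma 2.2 (Contact states).** *Under Assumption 2.1, we have $\alpha>\beta$ on $(\sqrt{A_1},R_c]$ and $q_c<1$. If $q_c>0$, then $q_*>0$ on $(\sqrt{A_1},R_c]$.*

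*Proof.* Transversality means $\Delta(R_c,1)<0$. Since $e^\alpha>e^{-\beta}$, this forces $\alpha>\beta$ at $R_c$, and then $q_c<1$. The inequality $\alpha>\beta$ is equivalent to $R^2(A_2-A_1)<A_1A_2$, which persists when $R$ decreases.

Both $t=\alpha$ and $t=-\beta$ solve $-R\,dt/dR=e^{2t}-1$. Hence, for fixed $q$,
$$
-R\frac{d}{dR}\log\frac{(e^\alpha+q)/\alpha}{(e^{-\beta}+q)/\beta}=H_q(\alpha)-H_q(-\beta),\qquad
H_q(t)=(e^{2t}-1)\Big(\frac{e^t}{e^t+q}-\frac1t\Big). \tag{2.5}
$$
The expansion
$$
H_0(t)=-2+\sum_{j\ge2}\frac{2^j(j-1)}{(j+1)!}\,t^j
$$
shows that $H_0(\alpha)>H_0(-\beta)$ when $\alpha>\beta>0$. Therefore $\Delta(R,0)>0$ also persists when $R$ decreases. ∎

**Definition 2.3 (Sticky evolution).** A sticky evolution is a Lipschitz curve $r(t)$ with $0<r_1<r_2\le r_3<r_4$ that solves $\dot r=v(r,q(t))$ almost everywhere, for a measurable $q(t)\in[0,1]$ with $q=1$ almost everywhere on $\{g>0\}$.

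**Remark 2.4 (Motion during contact).** Almost everywhere on $\{g=0\}$ we have $\dot g=0$, so that $q=q_*(R)$ and $k_1=k_2$. The phase is then the single annulus $A(r_1,r_4)$, and (2.2) gives
$$
r_1\dot r_1=r_4\dot r_4=-\frac{1/r_1+1/r_4+2q_*(R)/R}{\log(r_4/r_1)}. \tag{2.6}
$$
On an interval of contact with $q_*>0$, a sticky evolution is thus a smooth family of annuli that violates the law of motion (2.1).

## 3. The point-cloud scheme on concentric annuli

### 3.1. The discrete step

We recall the scheme of Eto and Isobe (2026, Section 5 and Appendix A). Its kernel is, up to normalization, $\psi(x)=\phi(|x|)$ with $\phi(t)=(1-t)_+^4(4t+1)$. We use only that $\psi$ is $C^2$, and that $\phi$ is non-increasing and positive exactly on $[0,1)$. Put $\psi_\sigma=\sigma^{-2}\psi(\cdot/\sigma)$ and $Z=2\int_0^1\phi$.

*Masses and visibility.* Particles have positions $x_i$, outer normals $u_i$ and tangents $t_i=u_i^\perp$. They are grouped into loops, and the loops into components. The masses and visibilities are
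$$
w_i=\frac{Z\delta}{\sum_{j\in\text{loop of }i}\psi((x_i-x_j)/\delta)},\qquad
q_i=\frac{\big|\sum_j w_ju_j\psi_\sigma(x_i-x_j)\big|}{\sum_j w_j\psi_\sigma(x_i-x_j)}. \tag{3.1}
$$
A mass is multiplied by a cutoff in $[0,1]$ if its denominator is below $2\psi(0)$. The median mass is $\ell$. The scheme also renormalizes $q_i$ along loops or arcs, preserving $\sum w_iq_i$ there. This has no effect when all particles of a loop are equivalent under rotations, as they will be here.

*Displacements.* The unknown $s$ moves $x_i$ to $x_i+s_iu_i$. It rotates the normals by the angles $\vartheta=\mathsf A^\dagger\mathsf Bs$, where, loop by loop,
$$
\mathsf A_{ki}=w_i\psi_\sigma(x_i-x_k),\qquad \mathsf B_{ki}=w_i\,t_i\cdot\nabla\psi_\sigma(x_i-x_k).
$$
Particle $i$ carries three nodes $p=x_i+\lambda w_it_i$ with $\lambda\in\{0,\pm\frac12\}$. Such a node has normal $u_p=u_i$, weight $\zeta_p=w_i/3$ and displacement $V_p=s_i-\lambda w_i\vartheta_i$. The vector $s$ is admissible if $\sum\zeta_pV_p=0$ and $\sum\zeta_pV_p\,p=0$ on each component.

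*Metric.* On the nodes of one component, use the inner product with weights $\zeta_p$. With $\varepsilon=0.15\,\ell$, set
$$
S_{pp'}=-\frac{\zeta_{p'}}{4\pi}\log(|p-p'|^2+\varepsilon^2),\qquad
K_{pp'}=-\frac{\zeta_{p'}}{2\pi}\,\frac{u_p\cdot(p-p')}{|p-p'|^2+\varepsilon^2}.
$$
Let $\Lambda$ be the pseudo-inverse of $\frac12I+K$ after its smallest singular value has been discarded. This is the solution map of the bordered system of Eto and Isobe. The objective of the step is
$$
F(s)=\sum_i q_i\,w_i(s)+\frac1{2h}\sum_{\text{components}}\langle V,S\Lambda V\rangle, \tag{3.2}
$$
where $w_i(s)$ is the mass at the displaced positions and $q_i$ is not updated. A stationary point among the admissible vectors is computed by a trust-region Newton conjugate-gradient method started at $s=0$.

*Redistribution and merging.* After the step, particles slide in proportion to the tangential derivative of the logarithm of a kernel density of their loop. The merging of two components begins when their distance falls below $\ell$. We denote the first such time by $T_{\rm mrg}$ and follow the scheme only up to that time. We ignore the safety checks that merely abort a run.

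### 3.2. Concentric clouds

The *concentric cloud* with radii $r$ has $M$ particles on each of the four circles, at the angles $2\pi j/M$, with the exact normals. Its components are the two annuli.

**Assumption 3.1 (Refinement).** The initial cloud is concentric. A number $z\in(0,1)$ is fixed, and the parameters run through a sequence with
$$
\sigma\to0,\qquad \delta\to0,\qquad M\delta\to\infty,\qquad h/\sigma\to0,
$$
and with $\ell\le z\sigma$ at time zero. Each step returns an admissible stationary point $s$ of $F$ that is constant on each loop and satisfies $F(s)\le F(0)$.

**Remark 3.2.** The last condition describes the solver in exact arithmetic with zero tolerance. Indeed, rotation by $2\pi/M$ acts orthogonally on the admissible vectors and preserves $F$. At an invariant vector, the gradient is invariant and the Hessian preserves the invariant subspace. All iterates started from $0$ are therefore constant on each loop.

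The condition $M\delta\to\infty$ makes the masses asymptotically exact. It requires the number of neighbours defining $\delta$, which is ten in the runs of Eto and Isobe, to grow under refinement. Their ratio $\ell/\sigma\approx1/4$ is allowed.

To describe the visibility across a gap, set, for $y\ge0$ and $\eta>0$,
$$
\Psi_\eta(y)=\sum_{j\in\mathbb Z}\phi\big(\sqrt{y^2+j^2\eta^2}\big),\qquad
Q_\eta(y)=\frac{\Psi_\eta(0)-\Psi_\eta(y)}{\Psi_\eta(0)+\Psi_\eta(y)},\qquad Q=\sup_{\eta>0}Q_\eta .
$$
The Riemann sum $\eta\Psi_\eta(y)$ extends continuously to $\eta=0$, and $Q_\eta=Q_1$ for $\eta\ge1$. Hence $Q$ is continuous and non-decreasing, with
$$
Q(0)=0,\qquad Q(y)<1\quad\text{for }y<1. \tag{3.3}
$$

**Proposition 3.3 (One step on a concentric cloud).** *Let $\mathcal K$ be a compact subset of $\{0<r_1<r_2\le r_3<r_4\}$. Under Assumption 3.1, the following holds far enough along the sequence, uniformly for $r\in\mathcal K$.*

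1. *The total mass of a loop of radius $\rho$ is an increasing function $L(\rho)=2\pi\rho+o(1)$.*
2. *The visibility is $1+o(1)$ on loops 1 and 4. On loops 2 and 3 it is $\hat q+o(1)$, where $0\le\hat q\le Q(g/\sigma)$, and $\hat q=1$ if $g\ge\sigma$.*
3. *A step as in Assumption 3.1 exists. Every such step produces the concentric cloud with radii $r+h\,v(r,\hat q)+o(h)$.*

We prove this in Appendix A.

## 4. Limit of the point-cloud scheme

Let $r^n$ and $g^n$ be the radii and the gap after $n$ steps.

**Theorem 4.1 (Merging or sticking).** *Let Assumptions 2.1 and 3.1 hold.*

1. *If $q_c<0$, then $T_{\rm mrg}\to T_c$.*
2. *Let $q_c>0$ and $R_0\in(\sqrt{A_1},R_c)$. There is a unique sticky evolution $r$ from the initial radii on an interval $[0,T_0]$ with $r_2(T_0)=R_0$. It remains in contact for a positive time after $T_c$. Suppose that*
$$
Q(z)<\min_{[R_0,R_c]}q_* . \tag{4.1}
$$
*Then, for every $T<T_0$ and far enough along the sequence, $g^n>z\sigma$ for all $nh\le T$. In particular $T_{\rm mrg}>T$. Moreover,*
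$$
\max_{nh\le T}|r^n-r(nh)|\to0 .
$$

If $\ell/\sigma\to0$, then $z$ can be taken arbitrarily small. In that case (4.1) is no restriction, by Lemma 2.2 and (3.3). The next result covers every $z<1$.

**Corollary 4.2 (Rebound).** *For every $z\in(0,1)$, there is a non-empty open set of initial radii, each satisfying Assumption 2.1 and admitting times $T_c<T_d<T$ with the following property. Under Assumption 3.1, the scheme eventually performs no merging on $[0,T]$, and its radii converge uniformly. The limit phase consists of*

- *two annuli moving by the Mullins–Sekerka flow on $[0,T_c)$;*
- *one annulus on $[T_c,T_d]$, moving by (2.6) with $q_*>0$, hence strictly faster than the flow;*
- *two annuli again on $(T_d,T]$.*

*Its perimeter jumps up by $4\pi r_2(T_d)$ at $T_d$.*

The proof of the theorem combines a barrier for the discrete gap with compactness. The limit is identified by the following lemma, which adapts the monotonicity argument for reflected equations (Tanaka, 1979).

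**Lemma 4.3 (Uniqueness).** *Under Assumption 2.1, two sticky evolutions from the initial radii agree on their common interval.*

*Proof.* Uniqueness is clear while $g>0$. Since $r_2$ decreases, it suffices to prove local uniqueness from a contact state with $R\le R_c$. Set
$$
\Theta=\int_R^{r_3}\rho^2\beta(\rho)\,d\rho-\int_R^{r_2}\rho^2\alpha(\rho)\,d\rho .
$$
At the contact state, the Jacobian of $(r_2,r_3)\mapsto(\Theta,g)$ is $R^2(\beta-\alpha)\neq0$. Thus $(\Theta,g)$ are local coordinates. By (2.3),
$$
\dot\Theta=e^{\alpha(r_2)}-e^{-\beta(r_3)},\qquad
\dot g=f(\Theta,g)+m,\qquad
m=(1-q)\Big(\frac1{r_3^2\beta(r_3)}-\frac1{r_2^2\alpha(r_2)}\Big),
$$
where $f$ is the smooth function giving $\dot g$ for $q=1$. The first equation does not contain $q$.

Near the contact state we have $m\ge0$, $g\ge0$ and $mg=0$. Two solutions therefore satisfy $(g-\tilde g)(m-\tilde m)\le0$. Gronwall's inequality for $|\Theta-\tilde\Theta|^2+|g-\tilde g|^2$ completes the proof. ∎

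*Proof of Theorem 4.1.* In both cases fix $R_0\in(\sqrt{A_1},R_c)$. Let $n_0$ be the first index at which $r_2^n\le R_0$ or the merging begins.

*A priori bounds.* Apply Proposition 3.3 on the compact set where $R_0\le r_2\le r_3\le r_3(0)$ and where $r_2^2-r_1^2$ and $r_4^2-r_3^2$ are within a small fixed distance of $A_1$ and $A_2$. In this set, each step decreases every radius by an amount between $ch$ and $Ch$. It changes the two differences of squares by $o(h)$.

There are at most $C/h$ such steps. By induction, $r^n$ stays in the compact set for $n<n_0$, and the differences of squares are $A_1+o(1)$ and $A_2+o(1)$. The masses decrease, so $\ell\le z\sigma$ throughout.

*The approach.* Let $n_1$ be the first index with $g^n<\sigma$. Before $n_1$ we have $\hat q=1$, so the recursion is a consistent Euler method for $\dot r=v(r,1)$. The solution of this equation continues slightly beyond $T_c$ with negative gap. Gronwall's inequality gives
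$$
n_1\le n_0,\qquad n_1h\to T_c,\qquad r_2^{n_1}\to R_c. \tag{4.2}
$$
If $n_1\le n<n_0$ and $g^n\le\sigma$, then $r^n$ is within $o(1)$ of the contact state with $R=\min\{r_2^n,R_c\}$. Hence
$$
\frac{g^{n+1}-g^n}{h}=\frac{\alpha-\beta}{R^2\alpha\beta}\,\big(q_*(R)-\hat q^n\big)+o(1). \tag{4.3}
$$
By Lemma 2.2, the prefactor is bounded below by a positive constant.

*The case $q_c<0$.* Since $\hat q^n\ge0$, the right-hand side of (4.3) is at most $-c$ for $R$ near $R_c$. The gap therefore falls below $\ell$ within a time $O(\sigma)$ after $n_1h$. This proves the first statement.

*The barrier.* Let $q_c>0$ and assume (4.1). Choose $z'\in(z,1)$ that also satisfies (4.1), and let $n<n_0$. If $g^n\le z'\sigma$, then $\hat q^n\le Q(z')$, and (4.3) gives $g^{n+1}>g^n$. If $g^n>z'\sigma$, then
$$
g^{n+1}>z'\sigma-Ch>z\sigma,
$$
because $h/\sigma\to0$. By induction, $g^n>z\sigma\ge\ell$ for all $n\le n_0$. Thus no merging occurs, and $n_0$ is the first index with $r_2^n\le R_0$.

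*The limit.* The piecewise linear interpolants of $r^n$ are uniformly Lipschitz. Along a subsequence, $n_0h\to T_0$, these interpolants converge uniformly to some $r$, and the piecewise constant interpolants of $\hat q^n$ converge weakly-$*$ to some $q$.

Since $v$ is affine in $q$, we obtain $\dot r=v(r,q)$. Also $g\ge0$ and $r_2(T_0)=R_0$. On compact subsets of $\{g>0\}$, eventually $\hat q^n=1$. Hence $r$ is a sticky evolution. By Lemma 4.3 and the strict monotonicity of $r_2$, neither $r$ nor $T_0$ depends on the subsequence.

This also proves existence for every $R_0$, since (4.1) holds for small $z$. Finally, $0<q_c<1$. So the contact motion with $q=q_*(R)$ is a sticky evolution for a positive time after $T_c$, and it coincides with $r$ by Lemma 4.3. ∎

*Proof of Corollary 4.2.* Let $\beta_0>0$ be the solution of
$$
\frac{1+e^{-\beta_0}}{\beta_0}=\frac{1+e^2}{2}.
$$
Take $A_1=1-e^{-4}$ and $A_2=e^{2\beta_0}-1$. At $R=1$ we then have $\alpha=2>\beta=\beta_0$, $\Delta(1,1)=0$ and $q_*(1)=1$. From the formula in (2.5), $H_1(2)>0>H_1(-\beta_0)$. Hence $\partial_R\Delta(1,1)<0$.

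Since $Q(z)<1$, there is an interval $[R_0,R_1]$ with $1$ in its interior on which
$$
\alpha>\beta,\qquad q_*>Q(z),\qquad \partial_R\Delta(R,1)<0. \tag{4.4}
$$
Pick $R_c\in(1,R_1)$, so that $\Delta(R_c,1)<0$. Solve $\dot r=v(r,1)$ backwards for a short time from the contact state $R_c$. This gives initial radii satisfying Assumption 2.1 and (4.1).

We now write down their sticky evolution. From $T_c$ on, follow the contact motion with $q=q_*(R)\in(0,1]$ until $R$ reaches $1$, at a time $T_d$. Then continue with $q=1$. At $T_d$ we have $g=\dot g=0$, and from the right
$$
\ddot g=\partial_R\Delta(1,1)\,\dot R>0 .
$$
So $g>0$ on some interval $(T_d,T]$, where we may assume $r_2(T)>R_0$. By Theorem 4.1, this is the limit of the scheme.

By transversality, Assumption 2.1 is an open condition, and $(A_1,A_2,R_c)$ depends continuously on the initial radii. The inequalities (4.4) persist under perturbation, and so does a simple zero of $\Delta(\cdot,1)$ in $(R_0,R_c)$. The argument therefore applies to all nearby radii. ∎

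**Remark 4.4 (The perimeter term).** On an interval of contact, the proof shows that $\sum w_iq_i$ converges weakly-$*$ in time to
$$
2\pi(r_1+r_4)+4\pi R\,q_*(R).
$$
The scheme thus counts the fraction $q_*$ of the hidden boundary. This is compatible with Theorem 4.1 of Eto and Isobe (2026), where the varifold is fixed while $\sigma\to0$. It shows that the consistency of the estimator does not extend to the trajectories of the scheme.

**Remark 4.5 (The benchmark and the threshold).** A disk is stationary for every tension, so a surrounding annulus approaches it for every $q\ge0$. The benchmark of Eto and Isobe therefore cannot reveal sticking. The restriction $z<1$ is also sharp. By (4.2), a scheme that merges at gap $\sigma$ detects our collisions on time, but its visibility then never involves a second loop before the merging.

## 5. Error of Otto's scheme near the collision

Let $E(t)$, $0\le t\le T_c$, be the flow of two annuli satisfying Assumption 2.1. We also allow the inner component to be a concentric disk, in which case $r_1$ is absent, $r_2$ is constant, and the collision is always transversal. In both cases,
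$$
c(T_c-t)\le g(t)\le C(T_c-t). \tag{5.1}
$$

**Theorem 5.1 (The scale $h^{1/3}$).** *There are $c,C,h_0>0$ such that, for $h<h_0$, every sequence of minimizers of (1.1) with $E^0=E(0)$ has the following properties.*

1. *If $nh\le T_c-Ch^{1/3}$, then $E^n$ is uniquely determined and rotationally symmetric, and $|E^n\triangle E(nh)|\le Ch$.*
2. *If $0<T_c-nh\le ch^{1/3}$, then $|E^n\triangle E(nh)|\ge c\,(T_c-nh)$.*

*In particular, $\max_{nh\le T_c}|E^n\triangle E(nh)|\ge\frac12c^2h^{1/3}$.*

The second statement holds because a gap of width $g$ can be broken into small holes at a squared transport cost of order $g^3$. For the first, we must exclude every competitor when $g^3\gg h$. We use a tilt excess of the kind employed by Fischer et al. (2024), together with the estimate
$$
\Big|\int(\chi_E-\chi_G)\varphi\,dx\Big|\le\|\nabla\varphi\|_{L^2}\,W_2(E,G) \tag{5.2}
$$
for $|E|=|G|$ and compactly supported Lipschitz $\varphi$ (Loeper, 2006; Santambrogio, 2015, Lemma 5.33).

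Let $G$ be a bounded set whose boundary consists of at most four circles centred at $0$, with radii in a fixed compact subset of $(0,\infty)$. Let $\gamma\in(0,1]$ be such that these radii are at least $4\gamma$ away from each other and from $0$. Define
$$
d=\min\{\operatorname{dist}(\cdot,\partial G),\gamma\},\qquad
\xi=\pm\Big(1-\frac{d^2}{\gamma^2}\Big)^2\frac{x}{|x|},\qquad
\mathcal E=\int_{\partial^*E}(1-\xi\cdot n_E)\,d\mathcal H^1 .
$$
The sign near each circle is chosen so that $\xi=n_G$ on it. Then $\xi\in C_c^1$ and $1-|\xi|\ge d^2/\gamma^2$.

**Lemma 5.2 (Interpolation).** *For every $\epsilon\in(0,\frac14]$ and every set $E$ of finite perimeter with $|E|=|G|$,*
$$
\int_{E\triangle G}d\,dx\le C\epsilon\gamma^2\,\mathcal E+\frac{C}{\epsilon^4\gamma}\,W_2^2(E,G),
$$
*where $C$ is independent of $\epsilon$ and $\gamma$.*

*Proof.* Write $f=\chi_E-\chi_G$, $W=W_2(E,G)$ and $\omega=\epsilon\gamma$.

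*The region $d\ge\omega$.* Consider the squares $D$ of a grid of side $\lambda=\epsilon\omega$ that meet this region. On each of them, $d\ge d_D/2$, where $d_D=\sup_Dd\ge\omega$. In particular, $f$ has one sign on $D$.

Call $D$ *full* if $\int_D|f|\ge\frac34\lambda^2$. If $D$ is not full, the relative isoperimetric inequality gives
$$
\int_D|f|\,d\,dx\le C\lambda\,d_D\operatorname{Per}(E;D)\le C\lambda\,\frac{\gamma^2}{\omega}\int_{\partial^*E\cap D}(1-\xi\cdot n_E)\,d\mathcal H^1 .
$$
These squares contribute at most $C\epsilon\gamma^2\mathcal E$.

Suppose that there are $J$ full squares. In each, choose a compactly supported $\varphi_D$ with $0\le\varphi_D\le1$, $\int\varphi_D=\lambda^2/2$ and $|\nabla\varphi_D|\le C/\lambda$. Then $\int|f|\varphi_D\ge\lambda^2/4$. Applying (5.2) to $\sum\pm\varphi_D$ gives $J\lambda^2\le C\sqrt J\,W$. The full squares therefore contribute at most
$$
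\gamma J\lambda^2\le C\gamma\lambda^{-2}W^2=C\epsilon^{-4}\gamma^{-1}W^2 .
$$

*The region $d<\omega$.* Consider one circle, of radius $R$, in polar coordinates $(\rho,\theta)$. We may assume that $G$ lies on its inner side; otherwise we replace $\chi_E,\chi_G,\xi$ locally by $1-\chi_E,1-\chi_G,-\xi$. Let $\zeta(\rho)\in[0,1]$ be a smooth cutoff that equals $1$ for $|\rho-R|\le\omega$, is supported in $|\rho-R|<2\omega$, and satisfies $|\zeta'|\le C/\omega$. Set
$$
m(\theta)=\int f(\rho,\theta)\,\zeta(\rho)\,d\rho,\qquad\text{so that }|m|\le2\omega .
$$

If the slice $\chi_E(\cdot,\theta)$ is non-increasing on $|\rho-R|<2\omega$, then
$$
\int_{|\rho-R|<\omega}|f|\,|\rho-R|\,d\rho\le \tfrac12m(\theta)^2 .
$$
Almost every other slice has an upward jump, at which $\xi\cdot n_E\le0$. By one-dimensional slicing (Ambrosio et al., 2000, Section 3.11), those angles have measure at most $C\mathcal E$. Hence
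$$
\int_{|\rho-R|<\omega}|f|\,d\,dx\le C\|m\|_2^2+C\omega^2\mathcal E. \tag{5.3}
$$

Let $\bar m(\theta)$ be the average of $m$ over $[\theta-\omega,\theta+\omega]$. Then $\|\bar m\|_2\le\|m\|_2$ and $\|\bar m'\|_2\le\|m\|_2/\omega$. Testing (5.2) with $\zeta\bar m/\rho$ gives
$$
\int m\bar m\,d\theta\le C\omega^{-1/2}\,W\,\|m\|_2. \tag{5.4}
$$
Next, $m-\bar m=X'$, where $X$ is the convolution of $m$ with a function supported in $[-\omega,\omega]$ and bounded by $\frac12$. Thus $\|X\|_2\le\omega\|m\|_2$ and $\|X\|_\infty\le2\omega^2$. The divergence theorem and the bound $(n_E\cdot e_\theta)^2\le2(1-\xi\cdot n_E)$ give
$$
\int mX'\,d\theta=\int_{\partial^*E}\zeta X\,n_E\cdot e_\theta\,d\mathcal H^1\le\sqrt{2\mathcal E}\,\Big(\int_{\partial^*E}\zeta X^2\,d\mathcal H^1\Big)^{1/2}.
$$
Since $\xi$ is radial and $|\operatorname{div}(\zeta\xi)|\le C/\omega$,
$$
\int_{\partial^*E}\zeta X^2\,d\mathcal H^1\le\|X\|_\infty^2\,\mathcal E+\int_EX^2\operatorname{div}(\zeta\xi)\,dx\le C\omega^4\mathcal E+C\omega^2\|m\|_2^2 .
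$$
Combining these bounds with (5.4) and Young's inequality, we obtain
$$
\|m\|_2^2\le C\omega^2\mathcal E+C\omega^{-1}W^2 .
$$
Inserting this in (5.3) completes the proof. ∎

*Proof of Theorem 5.1.* *The concentric candidate.* Given an annulus $A(a,b)$, set
$$
a'=\sqrt{a^2-2hk},\qquad b'=\sqrt{b^2-2hk},\qquad u'(\rho)=\frac{2k}{\rho+\sqrt{\rho^2+2hk}} .
$$
We determine $k$ and the radial function $u$ by $u(a')=-1/a'$ and $u(b')=1/b'$. The implicit function theorem gives a solution $k$ that differs from the value in (2.1) by $O(h)$. The map
$$
x+h\nabla u(x)=\sqrt{|x|^2+2hk}\;\frac{x}{|x|}
$$
preserves area and sends $A(a',b')$ onto $A(a,b)$. For a disk, we keep the radius and take $u$ equal to its curvature.

Iterating this rule on each component defines concentric sets $G^n$. It is a first-order method for (2.1), so the radii have error $O(h)$ for $nh\le T_c$. By (5.1), for any given $C_1$, the gap of $G^n$ is at least $C_1h^{1/3}$ when $nh\le T_c-Ch^{1/3}$ and $C$ is large. The first statement follows by induction once we show that $G=G^n$ is then the unique minimizer of
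$$
\mathcal F(E)=\operatorname{Per}(E)+\frac1{2h}W_2^2(E,G^{n-1}).
$$

*Minimality.* Let $g$ be the gap of $G$, and let $\gamma$ be a sufficiently small fixed multiple of $g$. By a radial partition of unity, extend $u$ from $G$ to a function in $C_c^2(\mathbb R^2)$ with $|D^ju|\le C\gamma^{-j}$ for $j\le2$. Since $h/\gamma^2\to0$, the function $\Phi=|x|^2/2+hu$ satisfies $D^2\Phi\ge\frac12I$. Its gradient transports $G$ to $G^{n-1}$. With $\Phi^*$ the convex conjugate,
$$
\tfrac12|x-y|^2=-hu(x)+\big(\tfrac12|y|^2-\Phi^*(y)\big)+\big(\Phi(x)+\Phi^*(y)-x\cdot y\big).
$$
The last bracket vanishes if $y=\nabla\Phi(x)$, and it is always at least $\frac14|x-(\nabla\Phi)^{-1}(y)|^2$.

Let $\mathcal F(E)<\infty$. Integrate the identity against an optimal plan from $E$ to $G^{n-1}$, and against the plan induced by $\nabla\Phi$ from $G$. With $f=\chi_E-\chi_G$, we obtain
$$
\begin{aligned}
\mathcal F(E)-\mathcal F(G)&\ge\operatorname{Per}(E)-\operatorname{Per}(G)-\int fu\,dx+\frac{W_2^2(E,G)}{4h}\\
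&=\mathcal E+\int f(\operatorname{div}\xi-u)\,dx+\frac{W_2^2(E,G)}{4h}.
\end{aligned}
$$
Both $\operatorname{div}\xi$ and $u$ equal the curvature on $\partial G$. Hence $|\operatorname{div}\xi-u|\le C\gamma^{-2}d$ everywhere. Lemma 5.2 gives
$$
\mathcal F(E)-\mathcal F(G)\ge(1-C\epsilon)\,\mathcal E+\Big(\frac1{4h}-\frac{C}{\epsilon^4\gamma^3}\Big)W_2^2(E,G).
$$
We first choose $\epsilon$ small and then $C_1$ large. The right-hand side is then at least $W_2^2(E,G)/(8h)$, which proves the first statement.

*Breaking the gap.* Let $0<T_c-nh\le h^{1/3}$. Let $r_2,r_3$ and $g$ now refer to $E(nh)$, so that $r_2,r_3=R_c+o(1)$ as $h\to0$. Suppose that $E=E^n$ satisfies
$$
|E\triangle E(nh)|\le\kappa g,\qquad \kappa=R_c/13. \tag{5.5}
$$
By the coarea formula, there are radii
$$
\rho_-\in(r_2-2g,r_2-g),\qquad\rho_0\in(r_2,r_3),\qquad\rho_+\in(r_3+g,r_3+2g)
$$
with $\mathcal H^1(\partial B_{\rho_\pm}\setminus E)\le2\kappa$ and $\mathcal H^1(\partial B_{\rho_0}\cap E)\le2\kappa$. We choose them so that both traces of $\chi_E$ on these circles equal $\chi_E$. For $U=A(\rho_-,\rho_+)$, radial slicing gives $\operatorname{Per}(E;U)\ge4\pi\rho_--8\kappa$. Therefore
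$$
\operatorname{Per}(E\cup U)\le\operatorname{Per}(E)-4\pi\rho_-+12\kappa .
$$

Divide $U$ into $J=\lfloor R_c/(10g)\rfloor$ congruent sectors $U_j$. In each, choose a subsector of full radial width with area $|U_j\setminus E|$. Let $E'$ be $E\cup U$ with these subsectors removed. Their straight sides have total length at most $10Jg\le R_c$. Their curved sides have total length
$$
\frac{2|U\setminus E|}{\rho_+-\rho_-}\le\frac{2(2\pi r_3+\kappa)g}{3g}.
$$
Consequently, for small $h$,
$$
\operatorname{Per}(E')-\operatorname{Per}(E)\le-\tfrac83\pi R_c+13\kappa+R_c+o(1)\le-R_c .
$$

The sets $E$ and $E'$ agree outside $U$ and have equal area in each $U_j$. Since $\operatorname{diam}U_j\le Cg$ and $|U|\le Cg$, we have $W_2^2(E,E')\le Cg^3$. Comparison with the previous set in each step also gives $W_2^2(E,E^{n-1})\le2h\operatorname{Per}(E^0)$. The minimality of $E$ and the triangle inequality now yield
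$$
R_c\le\frac{2\,W_2(E,E^{n-1})\,W_2(E,E')+W_2^2(E,E')}{2h}\le C\sqrt{g^3/h}+Cg^3/h .
$$
Thus (5.5) forces $g\ge ch^{1/3}$. Together with (5.1), this proves the second statement. The final bound follows by choosing $n$ with $T_c-nh\in[\frac12ch^{1/3},ch^{1/3}]$. ∎

## Appendix A. Proof of Proposition 3.3

We treat the masses, the visibility and the metric in turn, and then solve the step. By compactness, it suffices to argue along sequences of radii that converge in $\mathcal K$.

*The masses.* On a loop of radius $\rho$, the distances from one particle to the others are $d_j=2\rho|\sin(\pi j/M)|$, with $-M/2<j\le M/2$. Put $\nu=2\pi\rho/(M\delta)$, which tends to $0$, and $\Sigma(\rho)=\sum_j\phi(d_j/\delta)$. The contributing indices satisfy $d_j/\delta=|j|\nu(1+O(\delta^2))$. Convergence of Riemann sums gives
$$
\nu\Sigma(\rho)\to Z,\qquad \nu\rho\,\Sigma'(\rho)\to2\int_0^1t\phi'(t)\,dt=-Z .
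$$
In particular $\Sigma\to\infty$, so the cutoff is inactive. For $L=MZ\delta/\Sigma$, we conclude that
$$
L(\rho)=2\pi\rho+o(1),\qquad L'(\rho)=2\pi+o(1), \tag{A.1}
$$
locally uniformly in $\rho>0$. This proves the first statement, and it shows that $\ell$ is comparable to $1/M$.

*The visibility.* Particles of one loop within distance $\sigma$ of each other have normals that differ by $O(\sigma)$. This settles loops 1 and 4, and also loops 2 and 3 if $g\ge\sigma$.

Let $g<\sigma$ and $\eta=2\pi r_2/(M\sigma)$, and fix a particle of loop 2 or 3. The masses on the two loops agree up to a factor $1+o(1)$. The contributing normals on the other loop are opposite to that of the fixed particle up to $O(\sigma)$. In units of $\sigma$, the distances to the contributing particles are, up to $O(\sigma)$,
$$
|j|\eta\quad\text{on the same loop},\qquad \sqrt{(g/\sigma)^2+j^2\eta^2}\quad\text{on the other loop}.
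$$
There are at most $C\max\{1,1/\eta\}$ such particles, while $\Psi_\eta(0)\ge c\max\{1,1/\eta\}$. Hence (3.1) gives the visibility $Q_\eta(g/\sigma)+o(1)$, uniformly in $\eta$. The second statement follows with $\hat q=Q_\eta(g/\sigma)$.

*The metric.* Consider one component, with limit $A(a,b)$. Assign the three nodes of each particle to the three thirds of the angular interval of length $2\pi/M$ around it. After multiplication by $(L(\rho)/2\pi)^{1/2}$ on each loop, the node space embeds isometrically in $L^2(S^1)^2$ as a space of step functions. Identify $L^2(\partial A(a,b))$ with $L^2(S^1)^2$ by the factor $\rho^{1/2}$.

The matrices $S$ and $K$ then become integral operators with step kernels. Off the diagonal, these kernels converge to those of the single-layer operator $S_0$ and the adjoint double-layer operator $K_0$ of the annulus. For nodes $p,p'$ on one loop, and angles $\theta,\theta'$ in their intervals,
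$$
|u_p\cdot(p-p')|\le C\big(|p-p'|^2+M^{-2}\big),\qquad
|p-p'|^2+\varepsilon^2\ge c\,|e^{i\theta}-e^{i\theta'}|^2 .
$$
Since $\varepsilon\ge c/M$, the kernels of $K$ are uniformly bounded. Those of $S$ have a square-integrable logarithmic majorant. By dominated convergence, $K\to K_0$ and $S\to S_0$ in Hilbert–Schmidt norm.

Put $\mu=a/b$. On the Fourier modes $e^{ij\theta}$ of the inner and the outer circle, $T_0=\frac12I+K_0$ acts by
$$
\begin{pmatrix}1&0\\-\mu&0\end{pmatrix}\quad(j=0),\qquad
\frac12\begin{pmatrix}1&-\mu^{|j|-1}\\-\mu^{|j|+1}&1\end{pmatrix}\quad(j\ne0).
$$
The matrices with $j\neq0$ are uniformly invertible. So $0$ is a simple isolated eigenvalue of $T_0^*T_0$.

The operator $T=\frac12I+K$ converges to $T_0$ in norm, and it equals $\frac12I$ on the orthogonal complement of the step functions. It therefore has exactly one small singular value, which belongs to the node space. The others are bounded away from $0$. Thus, on the node space, $\Lambda=\Xi(T^*T)T^*$ for a fixed continuous function $\Xi$ that vanishes near $0$ and equals $1/t$ on the rest of the spectrum. This operator converges in norm to $T_0^\dagger$.

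Let $V_0$ equal $-b/a$ on the inner circle and $1$ on the outer one. Then $T_0^\dagger V_0=(-b/a,0)$, whose single-layer potential on the annulus is $b\log|x|$. Hence, for any node vectors $V\to V_0$,
$$
\langle V,S\Lambda V\rangle\to2\pi b^2\log(b/a). \tag{A.2}
$$

*The step.* Let $s$ be constant on each loop. Reflection through the ray of a particle shows that $\mathsf Bs=0$. So the normals do not rotate, and $V_p=s_i$. The moment constraint holds by rotational symmetry. On a component $A(a,b)$, the area constraint reads $L(a)s_a+L(b)s_b=0$.

Let $q_a,q_b$ be the visibilities of the two loops. By (A.1) and (A.2), the component contributes to (3.2) the amount
$$
q_a\,L\Big(a+\frac{L(b)}{L(a)}s_b\Big)+q_b\,L(b+s_b)+\frac{2\pi b^2\log(b/a)+o(1)}{2h}\,s_b^2,
$$
where the $o(1)$ does not depend on $s$. Masses are non-negative, so $F(s)\le F(0)$ implies $|s_b|\le C\sqrt h$. In this range (A.1) applies. A minimizer among the admissible vectors that are constant on loops exists. It is stationary among all admissible vectors, by the invariance noted in Remark 3.2.

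At any stationary point in this range, differentiation in $s_b$ gives
$$
\frac{s_b}{h}=-\frac{q_a/a+q_b/b}{b\log(b/a)}+o(1).
$$
The outer radius changes by $s_b$, and the inner radius by $(b/a+o(1))s_b$. With the visibilities found above, this is $h\,v(r,\hat q)+o(h)$. Finally, the density of a regular polygon has zero tangential derivative at its vertices, so the redistribution does not move them. This proves the third statement. ∎
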